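\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\CE}{C_{\mathrm E}}
\newcommand{\CC}{C_{\mathrm C}}
\newcommand{\PX}{\mathsf X}
\newcommand{\PZ}{\mathsf Z}
\allowdisplaybreaks

\begin{document}

\title{Quantum Private Information Retrieval on Graphs with Entanglement Only Along the Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study graph private information retrieval (PIR) when entanglement is distributed like the data. The two servers that store a message share an arbitrary bipartite state, and there is no other entanglement. Retrieval takes one round, queries are classical, answers are quantum and may differ in size, and servers do not collude. We prove that the capacity is $\frac{3}{N+1}$ for the path with $N$ servers and $\frac{3N-2}{N^2}$ for the cycle. This determines the capacity of every graph of maximum degree two. The schemes use only Bell pairs, while the converses allow unlimited entanglement on the edges and arbitrary quantum operations. We then consider forests that have a perfect matching and maximum degree at most $\Delta$. The largest gain over the classical capacity in this class is $1$ for $\Delta=1$, tends to $\frac32$ for $\Delta=2$, and is $2-\Theta(1/\sqrt\Delta)$ in general. On these forests, the gain can approach $2$ only if some servers hold more qudits than they send.
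\end{abstract}

\section{Introduction}\label{sec:intro}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, and no single server may learn which one. A scheme is judged by its rate, the number of message symbols obtained per downloaded symbol, and the supremum of the rates is the capacity. For fully replicated storage, the capacity was found in \cite{sunjafar}.

Entangled servers with quantum answers can do better \cite{songhayashi}, by a distributed form of super-dense coding \cite{superdense}. Many such schemes are described by the $N$-sum box \cite{nsumbox}, which in general needs an $N$-party state. Restricted entanglement has also been studied. Chains of Bell pairs were used for fully replicated PIR in \cite{songhayashi2}. Yao and Jafar \cite{yaojafar} found the capacity of computing a sum under an arbitrary pattern of entanglement, and showed that bipartite entanglement is not always enough.

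In graph PIR \cite{raviv}, the servers are vertices, and each message is an edge that is stored at its two ends. The classical capacity is $2/N$ for the path \cite{kong} and $2/(N+1)$ for the cycle \cite{banawan}, and general bounds appear in \cite{sadeh}. For symmetric PIR on graphs, Meel and Ulukus \cite{meel} compared common randomness that is available to all servers with common randomness that is replicated along the edges.

We know of two works on graph PIR with quantum answers. The general scheme of \cite{liu} has rate $2/N$ when each message has two replicas, see \cite[Cor.~1]{forests}. Nomeir and Ulukus \cite{forests} achieved $3/N$ on forests with at least two trees, and showed that three disjoint edges have capacity $4/6$. Both of their schemes entangle servers that have no data in common, and their decoders use one tree as a reference for another. This suggests a question: how much of the gain remains if a server is entangled only with the servers with which it shares a message? We call this resource \emph{edge entanglement}. It is the quantum counterpart of the graph-replicated randomness of \cite{meel}. We answer the question exactly for paths, cycles, and their disjoint unions. For forests with a perfect matching, we show that the best gain approaches $2$ as the maximum degree grows, and we find the order of the gap.

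Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results and compares them with earlier ones. The schemes for paths and cycles are in Section~\ref{sec:scheme}, an example is in Section~\ref{sec:example}, and the converse is in Section~\ref{sec:converse}. Section~\ref{sec:forest} treats forests of larger degree.

\textit{Notations:} We fix any prime $p$. Qudits have dimension $p$, and logarithms and entropies are in base $p$. We write $[a:b]$ for the integers from $a$ to $b$, which is empty if $b<a$, and $[n]=[1:n]$. The path and the cycle with $N$ vertices are $\mathcal P_N$ and $\mathcal C_N$. In both, edge $k$ joins servers $k$ and $k+1$, with indices modulo $N$ in the cycle.

\section{Problem Formulation}\label{sec:model}

The storage graph $G=(V,E)$ is simple and has no isolated vertices, with $N=|V|$ and $K=|E|$. The messages $W_e$, $e\in E$, are independent and uniform on $\F_p^L$. Each edge $e=\{u,v\}$ also carries a state $\sigma_e$ on two systems $S_{u,e}$ and $S_{v,e}$, called shares. Server $u$ holds $W_e$ and $S_{u,e}$ for every $e\ni u$. The servers start in the state
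\begin{align}\label{eq:product}
 \rho=\bigotimes_{e\in E}\sigma_e .
\end{align}
The $\sigma_e$ may be mixed and may have any finite dimensions. They do not depend on the messages or on the request.

To retrieve $W_\theta$, the user draws classical queries $Q=(Q_1,\ldots,Q_N)$, independently of the messages and the shares. Privacy requires that, for every $n$, the distribution of $Q_n$ be the same for all $\theta\in E$. Server $n$ applies to all its shares a quantum channel that depends on $Q_n$ and on its messages. It sends the output $A_n$, a system of $d_n\ge0$ qudits. The user measures $A_{[N]}$, knowing $\theta$ and $Q$, and must obtain $W_\theta$ without error. The rate is
\begin{align}
 R=\frac LD,\qquad D=\sum_{n\in[N]}d_n .
\end{align}
The capacity with edge entanglement, $\CE(G)$, is the supremum of $R$ over all $L$ and all schemes. The classical capacity is denoted by $\CC(G)$. Compared with \cite{forests}, we impose \eqref{eq:product}, but we do not limit the servers to one qudit each.

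Let $\omega=e^{2\pi\mathrm i/p}$, $\PX(b)\ket z=\ket{z+b}$ and $\PZ(a)\ket z=\omega^{az}\ket z$. A Bell pair is the state $p^{-1/2}\sum_z\ket{z,z}$. We need the following known protocol.

\begin{lemma}[Two-sum box \cite{songhayashi,nsumbox}]\label{lem:box}
Suppose two servers share a Bell pair and have inputs $(a_1,b_1),(a_2,b_2)\in\F_p^2$. The user can learn $(a_1+a_2,b_1+b_2)$ from one qudit of each server.
\end{lemma}

Indeed, the servers apply $\PX(b_1)\PZ(a_1)$ and $\PX(-b_2)\PZ(a_2)$, and the user measures in the Bell basis.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:exact}
With edge entanglement,
\begin{align}
 \CE(\mathcal P_N)&=\frac{3}{N+1}, && N\ge2,\\
 \CE(\mathcal C_N)&=\frac{3N-2}{N^2}, && N\ge3 .
\end{align}
Both capacities are achieved with Bell pairs, all of which are sent to the user.
\end{theorem}

Section~\ref{sec:scheme} contains the schemes and Section~\ref{sec:converse} the converse.

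For the second result, let $\gamma(\Delta)$ be the supremum of the gain $\CE(G)/\CC(G)$ over all forests $G$ that have a perfect matching and maximum degree at most $\Delta$. Each such forest has $\CC(G)=2/N$, as we recall in Section~\ref{sec:forest}.

\begin{theorem}\label{thm:forest}
We have $\gamma(1)=1$ and $\gamma(2)=\frac32$. For $\Delta\ge3$,
\begin{align}\label{eq:gamma}
 \frac{2}{1+\frac{14}{\sqrt\Delta}}\le\gamma(\Delta)\le\frac{2}{1+\frac{1}{70\sqrt\Delta}} .
\end{align}
Moreover, suppose that no server holds more qudits than it sends, i.e., $\sum_{e\ni u}\log\dim S_{u,e}\le d_u$ for all $u$. Then, on a forest $G$ with a perfect matching and any maximum degree, a scheme with edge entanglement has rate at most $\frac{49}{25}\CC(G)$.
\end{theorem}

The proof is in Section~\ref{sec:forest}. The constants are not optimized.

\begin{corollary}\label{cor:union}
If $G$ is a disjoint union of paths with $N_1,N_2,\ldots$ vertices and cycles with $M_1,M_2,\ldots$ vertices, then
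\begin{align}
 \frac1{\CE(G)}=\sum_i\frac{N_i+1}{3}+\sum_j\frac{M_j^2}{3M_j-2}.
\end{align}
In particular, a forest of $c$ paths has $\CE(G)=3/(N+c)$.
\end{corollary}

\begin{proof}
We show that $1/\CE$ is additive over components, as it is classically \cite[Thm.~II.2]{kong}. By \eqref{eq:product}, given $Q$, the messages and answers of different components are independent. Hence, a scheme for $G$ restricts to a scheme for each component with the same $L$. Conversely, take a scheme for each component and repeat them to reach a common $L$. Run them independently, with a dummy request in every component that does not contain $\theta$.
\end{proof}

\begin{remark}
On a forest of $c\ge2$ paths, no amount of edge entanglement reaches the GHZ rate $3/N$ of \cite{forests}. On a matching, $c=N/2$ and the whole gain is lost. On long paths, $c=o(N)$ and the loss vanishes. With one idle GHZ qudit in place of the second tree, the scheme of \cite{forests} would also give $3/(N+1)$ on a single path. Theorem~\ref{thm:exact} obtains this rate without a multipartite state.
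\end{remark}

\begin{remark}
For $N\ge3$, both rates in Theorem~\ref{thm:exact} exceed the rate $2/N$ obtained from \cite{liu}. Both gains over the classical capacity tend to $3/2$, from below for paths and from above for cycles. In the triangle, every two servers are adjacent, so $7/9$ is the capacity with arbitrary pairwise entanglement. The classical capacity of the triangle is $1/2$.
\end{remark}

\begin{remark}
The converses use decodability only through \eqref{eq:holevo} below. By Fano's inequality, they also hold when the error probability vanishes as $L\to\infty$. We do not determine $\CE$ for general forests, nor the capacity of paths and cycles with unrestricted entanglement.
\end{remark}

\section{Schemes for Theorem~\ref{thm:exact}}\label{sec:scheme}

Call an element of $\F_p^2$ a \emph{block}. A two-sum box delivers the sum of two blocks for two qudits, and a server can send one block directly at the same cost. A message consists of $\ell$ blocks, so $L=2\ell$. A \emph{form} of a message is an $\F_p$-linear combination of its blocks, and the user requests it by sending its row of coefficients. For each message $k$, the user draws an independent uniform $R_k\in\GL_\ell(\F_p)$. The entries of $R_kW_k$ are the \emph{coordinates} of that message.

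\subsection{Paths}

Let $\ell=3$ and $R_kW_k=(a_k,b_k,c_k)^t$. The user receives $N+1$ blocks $y_0,\ldots,y_N$. For $k\in[N-1]$, the block $y_k$ is the output of a box on edge $k$. Server $1$ sends $y_0$ directly, and server $N$ sends $y_N$ directly. Thus, server $n$ can add terms to $y_{n-1}$ and $y_n$.

We use the queries of \cite{forests}, but route the requested forms differently. For message $k$:
\begin{itemize}
\item server $k$ adds $a_k$ to $y_{k-1}$ and $b_k$ to $y_k$;
\item if $k\ne\theta$, server $k+1$ adds $-b_k$ to $y_k$ and $-a_k$ to $y_{k+1}$;
\item if $k=\theta$, server $k+1$ adds $a_k$ to $y_k$ and $c_k$ to $y_{k+1}$.
\end{itemize}
For each stored message, a server sees a uniformly random pair of linearly independent rows, and these pairs are independent across messages. Hence, the scheme is private.

Put $a_k=0$ for $k\notin[N-1]$. Then, $y_k=a_{k+1}-a_{k-1}$, with the two exceptions
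\begin{align}
 y_\theta&=a_{\theta+1}-a_{\theta-1}+a_\theta+b_\theta,\\
 y_{\theta+1}&=a_{\theta+2}+c_\theta .
\end{align}
The following sums, with indices in $[0:N]$, telescope:
\begin{align}
 y_{\theta-1}+y_{\theta-3}+\cdots&=a_\theta,\\
 y_{\theta+1}+y_{\theta+3}+\cdots&=c_\theta,\\
 \textstyle\sum_{k\equiv\theta\ (\mathrm{mod}\ 2)}y_k&=a_\theta+b_\theta .
\end{align}
The user recovers $W_\theta$, and the rate is $3/(N+1)$.

\subsection{Cycles: Queries and Encoding}

Let $\ell=3N-2$ and place $N$ boxes on each edge, so that the rate is $(3N-2)/N^2$. The user arranges the boxes into $N$ \emph{lanes}, each with one box from every edge. The bijection between boxes and lanes is secret, uniform, and independent across edges. In describing the lanes, we rotate the labels so that $\theta=0$.

In each lane, message $k$ is given three forms $(\lambda_k,\mu_k,\rho_k)$. Server $k$ adds $\lambda_k$ to the box on edge $k-1$, and server $k+1$ adds $\rho_k$ to the box on edge $k+1$. To the box on edge $k$, server $k$ adds a fresh uniformly random form $r$ of $W_k$, and server $k+1$ adds $\mu_k-r$. The outputs of the lane are
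\begin{align}\label{eq:lane}
 y_k=\lambda_{k+1}+\mu_k+\rho_{k-1},\qquad k\in[0:N-1].
\end{align}

The desired message uses $(\lambda_0,\mu_0,\rho_0)=(a,b,c)$, three coordinates that appear in no other lane. An undesired message $i\in[N-1]$ is either \emph{idle}, with three zero forms, or \emph{active}, with
\begin{align}
 (\lambda_i,\mu_i,\rho_i)=(x_i,-\nu_ix_i,x_i).
\end{align}
Here, $x_i$ is a coordinate that appears in no other lane. Unless stated otherwise, $\nu_i$ is the number of active messages among $i-1$ and $i+1$, where the desired message does not count as active. There are three types of lanes.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item For each $k\in[2:N-2]$, there is one lane in which only message $k$ is idle.
\item There is one lane in which only messages $1$ and $N-1$ are idle. An active message $i$ in this lane has $\nu_i=1$ if $i=2$, and $\nu_i=2$ otherwise.
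\item There are two lanes with no idle message. In both, $\lambda_1$ is changed to $-x_1$. In the first, $c$ is replaced by $0$, and in the second, $a$ is replaced by $0$.
\end{enumerate}
These $N$ lanes contain $3(N-2)+4=\ell$ desired coordinates.

For every message $k$, desired or not, $\lambda_k$ is zero in exactly one lane, and its other $N-1$ values are linearly independent. The same holds for $\rho_k$. Now consider server $n$. The rows that it receives for the forms $r$ and $\mu-r$ are uniform, and independent of each other and of the rest of its query. Its rows for $\lambda_n$ consist of a zero row at a uniformly random box of edge $n-1$, and a uniformly random linearly independent tuple at the other boxes. Its rows for $\rho_{n-1}$ have the same distribution on the boxes of edge $n$. These two lists are independent, since they use different bijections and different matrices $R_k$. Hence, the distribution of $Q_n$ does not depend on $\theta$.

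\subsection{Cycles: Decoding}

Each lane is decoded separately. For weights $m_0,\ldots,m_N\in\F_p$ with $m_N=m_0$, \eqref{eq:lane} gives
\begin{align}\label{eq:weights}
 \sum_{j=0}^{N-1}m_jy_j={}&m_{N-1}a+m_0b+m_1c\nonumber\\
 &+\sum_{i\ \mathrm{active}}(m_{i-1}-\nu_im_i+m_{i+1})x_i .
\end{align}
The interference vanishes if
\begin{align}\label{eq:rec}
 m_{i-1}-\nu_im_i+m_{i+1}=0\quad\text{for all active }i .
\end{align}
In type (III), $m_0$ is replaced by $-m_0$ in the term $i=1$ of \eqref{eq:weights} and \eqref{eq:rec}.

\emph{Type (I):} The indicators of $[1:k-1]$ and $[k+1:N-1]$ satisfy \eqref{eq:rec}, and they yield $c$ and $a$. Next, set $m_0=1$ and $m_1=m_{k+1}=0$, and define the other weights recursively by \eqref{eq:rec}. Summing \eqref{eq:rec} over each of the two intervals gives $m_0+m_k=0$ and $m_k+m_N=0$. Thus, $m_N=m_0$ as required, and \eqref{eq:weights} yields $b$.

\emph{Type (II):} Here, $y_0=b$, and \eqref{eq:rec} does not involve $m_0$ or $m_N$, which we set to zero. The indicator of $[2:N-1]$ satisfies \eqref{eq:rec} and yields $a$. The solution with $m_1=1$ and $m_2=0$ then yields $c$.

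\emph{Type (III):} The indicator of $[1:N-1]$ yields $a+c$, where one of the two terms is zero. Take the solution of \eqref{eq:rec} with $m_0=1$ and $m_1=0$. Summing over $i\in[N-1]$ gives $-m_0+m_N=0$, so this solution is admissible and yields $b$.

The user obtains all $\ell$ coordinates and inverts $R_\theta$.

\section{Illustrative Example}\label{sec:example}

Consider the triangle with $\theta=0$. There are nine boxes, and each message has seven blocks. There is no lane of type (I). In a lane of type (III), the forms of messages $1$ and $2$ are $(-x_1,-x_1,x_1)$ and $(x_2,-x_2,x_2)$. By \eqref{eq:lane}, they reach the user only through $z=x_2-x_1$. Table~\ref{tab:example} lists the outputs, with subscripts on $a,b,c,z$ indicating the lane.

\begin{table}[h]
\centering
\caption{Outputs of the nine boxes for the triangle.}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
Lane & Type & $y_0$ & $y_1$ & $y_2$\\
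\hline
1 & (II) & $b_1$ & $c_1$ & $a_1$\\
\hline
2 & (III) & $b_2+z_2$ & $z_2$ & $a_2-z_2$\\
\hline
3 & (III) & $b_3+z_3$ & $c_3+z_3$ & $-z_3$\\
\hline
\end{tabular}
\end{table}

The user reads $z_2$ and $z_3$, removes them, and is left with seven desired blocks. The alignment is created by the middle forms $\mu_i$. The user can choose them freely because no single server sees them.

\section{Converse for Theorem~\ref{thm:exact}}\label{sec:converse}

From now on, all entropies are conditioned on $Q$, and $W$ denotes all the messages. Besides the chain rule and data processing, we use the following consequences of strong subadditivity \cite{nielsenchuang}. If $A$ has $d$ qudits and $A,X,X'$ are disjoint systems, then
\begin{gather}
 |H(A|X)|\le H(A)\le d,\quad I(A;X|X')\le2H(A),\label{eq:dim}\\
 H(A|X)+H(A|X')\ge0 .\label{eq:weak}
\end{gather}
They remain true when all terms are conditioned on a classical variable. Decodability and the Holevo bound give
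\begin{align}\label{eq:holevo}
 L\le I(W_\theta;A_{[N]}).
\end{align}

For an edge $e=\{u,v\}$, let $Y_{u,e}=(W_e,S_{v,e})$ be its message together with the share that $u$ does \emph{not} hold. Let $\bar Y_{u,e}$ collect the $Y_{u,f}$ for the other edges $f$ at $u$, and let $Z_{u,e}=(A_u,\bar Y_{u,e})$. Whenever a share appears in an expression, its holder has not yet acted. By \eqref{eq:product}, the $Y_{u,e}$ of different edges are independent. We use two observations repeatedly.

\emph{Privacy:} Given $Q$, the joint state of $A_u$, the messages, and the shares of the other servers depends only on $Q_u$. Hence, entropies of these systems are the same for all $\theta$.

\emph{Simulation:} Whoever has the messages and shares of a server can run that server. The message and state of an edge that is independent of all systems under consideration can be prepared afresh, and messages can be copied. These steps form a channel, so data processing applies to them. For example, $(W_e,Z_{u,e})$ can be simulated from $Y_{v,e}$ without touching $Z_{v,e}$.

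Define
\begin{align}
 \beta_{u,e}=I(W_e;Z_{u,e}),\quad \xi_{u,e}=I(S_{v,e};Z_{u,e}|W_e).
\end{align}
By privacy, they do not depend on $\theta$. By independence and \eqref{eq:dim},
\begin{align}\label{eq:budget}
 \beta_{u,e}+\xi_{u,e}=I(Y_{u,e};A_u|\bar Y_{u,e})\le2d_u .
\end{align}

\begin{lemma}\label{lem:edge}
In any graph, every edge $e=\{u,v\}$ satisfies
\begin{align}\label{eq:edge}
 L\le\beta_{u,e}+\beta_{v,e}+\xi_{v,e}\le\beta_{u,e}+2d_v .
\end{align}
\end{lemma}

\begin{proof}
Take $\theta=e$. All answers can be simulated from $(Z_{u,e},Z_{v,e})$ without $W_e$. Thus,
\begin{align}
 L&\le I(W_e;Z_{u,e})+I(W_e;Z_{v,e}|Z_{u,e})\\
 &\le\beta_{u,e}+I(W_eZ_{u,e};Z_{v,e})\\
 &\le\beta_{u,e}+I(Y_{v,e};Z_{v,e}).
\end{align}
The last term equals $\beta_{v,e}+\xi_{v,e}$, and \eqref{eq:budget} applies.
\end{proof}

For a server $n$ with exactly two edges $e$ and $f$, let
\begin{align}
 \eta_n=H(A_n|Y_{n,e})+H(A_n|Y_{n,f}).
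\end{align}
For a leaf $n$, let $\eta_n=0$.

\begin{lemma}\label{lem:vertex}
Every server $n$ of degree one or two satisfies
\begin{align}\label{eq:vertex}
 \sum_{e\ni n}\left(\beta_{n,e}+\tfrac12\xi_{n,e}\right)\le d_n+\eta_n .
\end{align}
\end{lemma}

\begin{proof}
For a leaf, $\beta_{n,e}=H(A_n)-H(A_n|W_e)$, and $\xi_{n,e}\le2H(A_n|W_e)$ by \eqref{eq:dim}. This gives the claim.

For degree two, let $g_e=H(A_n|Y_{n,f}W_e)$. Then, $\beta_{n,e}=H(A_n|Y_{n,f})-g_e$ and
\begin{align}
 \xi_{n,e}=g_e-H(A_n|Y_{n,e}Y_{n,f})\le g_e+d_n .
\end{align}
Define $g_f$ symmetrically. The left side of \eqref{eq:vertex} is at most $\eta_n+d_n-(g_e+g_f)/2$. Finally, $g_e+g_f\ge0$ by \eqref{eq:weak} conditioned on $(W_e,W_f)$.
\end{proof}

The last step is the monogamy of entanglement: one answer cannot be fully entangled with both neighbors. Now let $G$ be a path or a cycle. Average the first inequality in \eqref{eq:edge} over the two orders of $u,v$, sum over the edges, and apply Lemma~\ref{lem:vertex}. This gives
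\begin{align}\label{eq:first}
 KL\le D+\sum_{n\in[N]}\eta_n .
\end{align}
The next lemma shows that the $\eta_n$ are paid for as interference.

\begin{lemma}\label{lem:chain}
On $\mathcal P_N$ and on $\mathcal C_N$,
\begin{align}\label{eq:second}
 \sum_{n=2}^{N-1}\eta_n\le2(D-L).
\end{align}
\end{lemma}

\begin{proof}
Take $\theta=1$ on the path and $\theta=N$ on the cycle. By \eqref{eq:holevo},
\begin{align}
 D-L\ge H(A_{[N]}|W_\theta)=\sum_{n=1}^NH(A_n|A_{[n-1]}W_\theta).
\end{align}
The first term is at least $H(A_1|W)$. The last is at least $H(A_N|A_{[N-1]}W)\ge-H(A_N|W)$. For $n\in[2:N-1]$, edge $n$ is not $\theta$ and meets no server in $[n-1]$. Hence, $(A_{[n-1]},W_\theta)$ can be simulated from $Y_{n,n-1}$. It follows that
\begin{align}
 D-L\ge{}&H(A_1|W)-H(A_N|W)\nonumber\\
 &+\sum_{n=2}^{N-1}H(A_n|Y_{n,n-1}).
\end{align}
Repeat this with the servers in reverse order, taking $\theta=N-1$ on the path and $\theta=N$ on the cycle:
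\begin{align}
 D-L\ge{}&H(A_N|W)-H(A_1|W)\nonumber\\
 &+\sum_{n=2}^{N-1}H(A_n|Y_{n,n}).
\end{align}
By privacy, no term in these two bounds depends on $\theta$. Their sum is \eqref{eq:second}.
\end{proof}

On the path, \eqref{eq:first} and \eqref{eq:second} give $(N-1)L\le3D-2L$, i.e., $R\le3/(N+1)$. On the cycle, summing \eqref{eq:second} over the $N$ rotations of the labels gives $(N-2)\sum_n\eta_n\le2N(D-L)$. Together with \eqref{eq:first},
\begin{align}
 N(N-2)L\le(N-2)D+2N(D-L),
\end{align}
i.e., $R\le(3N-2)/N^2$. This proves Theorem~\ref{thm:exact}.

\section{Proof of Theorem~\ref{thm:forest}}\label{sec:forest}

Let $G$ be a forest with a perfect matching. By \cite[Thm.~1]{sadeh}, the classical capacity is at most the reciprocal of the matching number, so $\CC(G)\le2/N$. The path scheme of \cite{kong} extends to forests and gives equality. Split each message into two randomly ordered halves, and let each server return a signed sum of one half of each of its messages. The two ends of an edge use opposite signs. They use the same half if the edge is undesired, and different halves if it is desired. The sums of the answers on the two sides of $\theta$ reveal $W_\theta$.

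By Corollary~\ref{cor:union}, a forest of $c$ paths has gain $\frac{3N}{2(N+c)}$. Hence, $\gamma(1)=1$ and $\gamma(2)=3/2$.

\subsection{Achievability}

Let $\Delta\ge3$. Take a tree with a hub $h$, one leaf attached to $h$, and $\Delta-1$ legs $h-v_i-w_i$. It has a perfect matching and $N=2\Delta$, so $\CC=1/\Delta$. The messages on $\{v_i,w_i\}$ are \emph{outer}, and the $\Delta$ messages stored at $h$ are \emph{inner}. Each $v_i$ will send its outer message by super-dense coding, on Bell pairs shared with the hub. The hub compresses its halves of these pairs as follows.

\begin{lemma}\label{lem:merge}
Suppose the hub holds one half of each of $k\ge1$ Bell pairs, and the user receives the other halves. Suppose $\PX(b)\PZ(a)$ was applied to one of the user's halves and nothing to the others. The hub can send at most two qudits, without knowing which half was used, so that the user learns $(a,b)$.
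\end{lemma}

\begin{proof}
If $p$ divides $k$, the hub prepares one more Bell pair and sends one half of it. We may therefore assume $p\nmid k$. The hub applies the invertible map
\begin{align}
 \ket{z_1,\ldots,z_k}\mapsto\ket{\textstyle\sum_iz_i,\ z_2-z_1,\ldots,z_k-z_1}
\end{align}
and sends the first qudit. Without the encoding, the joint state is fixed by the commuting operators $\PX(1)^{\otimes k}\otimes\PX(k)$ and $\PZ(1)^{\otimes k}\otimes\PZ(-1)$, which act on the qudits that the user receives. The encoding changes their eigenvalues to $\omega^{-a}$ and $\omega^{b}$, and the user measures both.
\end{proof}

Let $t=\lceil\sqrt\Delta\rceil+1$. The grouping below is a variant of the classical star schemes of \cite{sadeh,star}.

\emph{Outer messages:} Let $\Omega=[t]^{\Delta-1}$, $\Omega_i=\{x\in\Omega:x_i=1\}$ and $M=|\Omega_i|$. Then, $|\Omega|=tM$ and $|\Omega_i\cap\Omega_j|=M/t$ for $i\ne j$. The hub shares $M$ Bell pairs with each $v_i$, and $L=2(M-M/t)$. To retrieve the outer message of leg $\theta$, the user sends independent uniform bijections $\pi_i:\Omega_i\to[M]$ to the hub. It sends $J_i=\pi_i(\Omega_i\cap\Omega_\theta)$ to $v_i$ for $i\ne\theta$, and a uniform subset $J_\theta\subset[M]$ of size $M/t$ to $v_\theta$. Every $J_i$ is a uniform subset of that size, so the queries are private.

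Server $v_i$ encodes two symbols of its outer message on each qudit outside $J_i$, leaves the qudits in $J_i$ untouched, and sends all $M$. For each $x\in\Omega$, the hub groups the pairs numbered $\pi_i(x)$ of the legs $i$ with $x\in\Omega_i$. It applies Lemma~\ref{lem:merge} to each nonempty group. The servers $w_i$ send nothing. If $x\in\Omega_\theta$, all members of the group other than that of $v_\theta$ are untouched. Thus, the user decodes everything that $v_\theta$ encoded. The download is at most $(\Delta-1+2t)M$.

\emph{Inner messages:} Use the same queries with $\Omega=[t]^\Delta$ and $L=M=|\Omega_i|$. For each $x$, the hub returns $\sum_{i:x\in\Omega_i}W_i(\pi_i(x))$, and its $i$th neighbor returns the symbols of $W_i$ in $J_i$. The user cancels the undesired symbols in the sums with $x\in\Omega_\theta$. The download is $(t+\Delta/t)M$.

Repeat the two schemes to reach a common $L$, and run them independently, with a dummy request in one of them. Since $\sqrt\Delta\le t-1\le\sqrt\Delta+1$ and $t\ge3$,
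\begin{align}
 \frac DL&\le\frac{t(\Delta-1+2t)}{2(t-1)}+t+\frac\Delta t\\
 &\le\frac\Delta2+\frac72\sqrt\Delta+5\le\frac\Delta2+7\sqrt\Delta .
\end{align}
The gain is $\Delta L/D$, which gives the lower bound in \eqref{eq:gamma}.

\subsection{Converse}

Let $u'$ denote the partner of $u$ in the perfect matching. The \emph{excess} of the pair $P=\{u,u'\}$ is
\begin{align}
 s_P=s_u=s_{u'}=2d_u+2d_{u'}-L .
\end{align}
It is nonnegative by \eqref{eq:budget} and \eqref{eq:edge}. The total excess is $s=\sum_Ps_P=2D-NL/2$. Consequently,
\begin{align}\label{eq:goal}
 \frac{NL}2\le\kappa s\quad\Longrightarrow\quad\frac{R}{\CC(G)}\le\frac2{1+1/\kappa}.
\end{align}
Contracting the pairs gives a forest $G'$, in which we write $P\sim P'$ for adjacency.

For an edge $e=\{u,v\}$, let $B_{u,e}$ be the answers of all servers in the component of $G-e$ that contains $u$, and define
\begin{align}
 F_{u,e}=\max_\theta I(Y_{u,e};B_{u,e}).
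\end{align}
We first show that little entanglement can be used between two pairs of small excess.

\begin{lemma}\label{lem:cross}
If $e=\{u,v\}$ is not in the matching, then
\begin{align}
 F_{u,e}&\le s_u+2d_{u'},\label{eq:F}\\
 \xi_{u,e}&\le2s_u+2s_v .\label{eq:xi}
\end{align}
\end{lemma}

\begin{proof}
Let $f=\{u,u'\}$, and let $Y^\circ$ collect the $Y_{u,g}$ with $g\ne e,f$. We can simulate $B_{u,e}$ from $(A_u,Y^\circ,\bar Y_{u',f},A_{u'})$. The system $\bar Y_{u',f}$ is independent of $(Y_{u,e},A_u,Y^\circ)$. Hence, for every $\theta$,
\begin{align}
 I(Y_{u,e};B_{u,e})&\le I(Y_{u,e};A_u|Y^\circ)+2d_{u'}\\
 &\le2d_u-I(Y_{u,f};A_u|\bar Y_{u,f})+2d_{u'},
\end{align}
by the chain rule and \eqref{eq:dim}. The subtracted term is at least $\beta_{u,f}\ge L-2d_{u'}$, by Lemma~\ref{lem:edge}. This proves \eqref{eq:F}.

The answers in $B_{u,e}$ other than $A_u$ are independent of $Y_{u,e}$, so also $F_{u,e}\le2d_u$. Averaging with \eqref{eq:F} gives $F_{u,e}\le L/2+s_u$, and likewise $F_{v,e}\le L/2+s_v$.

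Now take $\theta=e$. The other trees are independent of the tree containing $e$, and $(W_e,B_{u,e})$ can be simulated from $Y_{v,e}$. Thus,
\begin{align}
 L&\le I(W_e;B_{u,e})+I(W_eB_{u,e};B_{v,e})\\
 &\le I(W_e;B_{u,e})+L/2+s_v .
\end{align}
Both $\beta_{u,e}$ and $F_{u,e}$ are at least $I(W_e;B_{u,e})$, and hence at least $L/2-s_v$. By \eqref{eq:F},
\begin{align}
 2d_u\le L+2s_u-F_{u,e}\le L/2+2s_u+s_v .
\end{align}
Then, \eqref{eq:xi} follows from $\xi_{u,e}\le2d_u-\beta_{u,e}$.
\end{proof}

On the other hand, a pair of small excess needs much entanglement from outside.

\begin{lemma}\label{lem:need}
For a pair $P$, let $\xi_P$ be the sum of $\xi_{u,e}$ over $u\in P$ and the edges $e\ni u$ outside the matching. Then,
\begin{align}\label{eq:need}
 L\le s_P+\xi_P\le s_P+2\sum_{P'\sim P}(s_P+s_{P'}).
\end{align}
\end{lemma}

\begin{proof}
Take $\theta=f=\{u,u'\}=P$, and write $A=A_uA_{u'}$. Let $T=(T_1,\ldots,T_k)$ be the shares contained in $Y=(\bar Y_{u,f},\bar Y_{u',f})$. All answers can be simulated from $(A,Y)$, and $Y$ is independent of $W_f$. Therefore,
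\begin{align}
 L\le I(W_f;A|Y)&\le d_u+d_{u'}-H(A|TW)\\
 &\le d_u+d_{u'}+\tfrac12I(A;T|W),
\end{align}
where the last step uses $-H(A|TW)\le H(A|W)$. By the chain rule, $I(A;T|W)\le\sum_iI(T_i;AT_{[i-1]}|W)$. If $T_i$ belongs to an edge $e$ at $u$, then $A$, $T_{[i-1]}$ and the messages other than $W_e$ can be simulated from $Z_{u,e}$. So the $i$th term is at most $\xi_{u,e}$, and the same holds at $u'$. We obtain $2L\le L+s_P+\xi_P$. The second inequality in \eqref{eq:need} is \eqref{eq:xi}.
\end{proof}

Call a pair \emph{pendant} if it has degree one in $G'$. It consists of a leaf $v'$ and a server $v$ of degree two, and we say that it is attached to the other neighbor of $v$. The next proof adapts the classical bound for a vertex and its neighbors in \cite[Thm.~6]{sadeh}.

\begin{lemma}\label{lem:hub}
Suppose $m\ge1$ pendant pairs, of total excess $\tau_u$, are attached to $u$. Then,
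\begin{align}\label{eq:hub}
 \sqrt m\,L\le2s_u+12\tau_u .
\end{align}
If $u$ holds at most $d_u$ qudits, then also
\begin{align}\label{eq:hub2}
 mL\le3s_u+4\tau_u .
\end{align}
\end{lemma}

\begin{proof}
Let the pairs be $\{v_i,v_i'\}$, with $e_i=\{u,v_i\}$, in order of increasing excess $s_{v_i}$. By \eqref{eq:need},
\begin{align}\label{eq:one}
 L\le3s_{v_1}+2s_u,
\end{align}
which proves \eqref{eq:hub} for $m=1$.

By Lemma~\ref{lem:vertex}, a leaf has $\beta\le d$. Thus, Lemma~\ref{lem:edge} gives $L\le d_{v_i'}+2d_{v_i}$, i.e., $d_{v_i'}\le s_{v_i}$. By \eqref{eq:F},
\begin{align}\label{eq:pendant}
 F_{v_i,e_i}\le3s_{v_i}.
\end{align}
Let $m\ge2$ and $k=\lceil\sqrt m\rceil\le m$. Write $B_i=B_{v_i,e_i}$, and let $Y^j$ collect the $Y_{u,e}$ with $e\notin\{e_1,\ldots,e_j\}$. For $j\in[k]$, take $\theta=e_j$. All answers can be simulated from $(A_u,Y^j,B_{[j]})$ without $W_{e_j}$, so
\begin{align}
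 L\le{}&I(W_{e_j};A_u|Y^j)\nonumber\\
 &+\sum_{i\le j}I(W_{e_j}A_uY^jB_{[i-1]};B_i)\\
 \le{}&I(Y_{u,e_j};A_u|Y^j)+3\sum_{i\le k}s_{v_i}.\label{eq:step}
\end{align}
Here, we simulated $(W_{e_j},A_u,Y^j,B_{[i-1]})$ from $Y_{v_i,e_i}$ and used \eqref{eq:pendant}. The first term in \eqref{eq:step} does not depend on $\theta$. By the chain rule, its sum over $j\in[k]$ is at most $2d_u\le L+s_u$. Also, $\sum_{i\le k}s_{v_i}\le k\tau_u/m$. Hence,
\begin{align}
 (k-1)L\le s_u+3k^2\tau_u/m .
\end{align}
For $m\ge2$, we have $k-1\ge\sqrt m/2$ and $k^2\le2m$, which gives \eqref{eq:hub}.

For the second claim, \eqref{eq:need} and \eqref{eq:dim} give
\begin{align}
 L\le s_{v_i}+\xi_{v_i,e_i}\le s_{v_i}+2\log\dim S_{u,e_i}.
\end{align}
Summing over $i$ yields $mL\le\tau_u+2d_u\le\tau_u+L+s_u$. Bounding $L$ on the right by \eqref{eq:one} gives \eqref{eq:hub2}.
\end{proof}

It remains to count. Let $n_1$ be the number of pendant pairs. Call a pair \emph{plain} if it and all its neighbors have degree at most two in $G'$, and let $n_2$ be the number of plain pairs. For a plain $P$, \eqref{eq:need} gives $L\le5s_P+2\sum_{P'\sim P}s_{P'}$. Each $P'$ that occurs here has at most two neighbors, so $n_2L\le9s$. The number of pairs that are not plain is at most
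\begin{align}
 \sum_{\deg P\ge3}(\deg P+1)\le4\sum_{\deg P\ge3}(\deg P-2)\le4n_1,
\end{align}
because $G'$ is a forest. Therefore,
\begin{align}\label{eq:count}
 NL/2\le9s+4n_1L .
\end{align}

Since $m\le\Delta$, \eqref{eq:hub} gives $mL\le\sqrt\Delta\,(2s_u+12\tau_u)$. Sum this over the servers $u$ with $m\ge1$, using $\sum_us_u\le2s$ and $\sum_u\tau_u\le s$. We get $n_1L\le16\sqrt\Delta\,s$. By \eqref{eq:count}, for $\Delta\ge3$,
\begin{align}
 NL/2\le(9+64\sqrt\Delta)\,s\le70\sqrt\Delta\,s,
\end{align}
and \eqref{eq:goal} gives the upper bound in \eqref{eq:gamma}.

Finally, if no server holds more qudits than it sends, summing \eqref{eq:hub2} in the same way gives $n_1L\le10s$. Then, \eqref{eq:goal} holds with $\kappa=49$, and the gain is at most $49/25$. This proves Theorem~\ref{thm:forest}.

\end{document}
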